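\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}

\begin{document}

\title{The bit cost of exact rejection sampling from log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many random bits are needed to accept or reject a point in $n$ dimensions when the acceptance function is log-concave, or merely quasi-concave. For every proposal with independent log-concave coordinates, including the uniform and the Gaussian, the optimal worst-case expected cost is $\frac34 n\log_2 n+O(n)$. A single order of revealing bits attains this cost for all proposals and all functions, whereas the usual alternating order can need $n\log_2 n-O(n)$ bits. The lower bound holds even if arbitrary yes/no questions about single coordinates are allowed. If a small fixed probability of error is tolerated, the optimal cost becomes $\frac14 n\log_2 n+O(n)$, so exactness triples the number of bits.
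\end{abstract}

\section{Introduction}

Draw a convex region in the unit square and drop a uniform point on the square. After reading $k$ binary digits of each coordinate, we have located the point in one of $4^k$ small squares. Only $O(2^k)$ of them meet the boundary of the region. Hence a bounded number of digits, on average, tells us whether the point is inside.

In dimension $n$ a boundary takes up much more room, and each coordinate must be read further. How much further? We show that for the worst convex set the answer is $\frac34\log_2 n+O(1)$ digits per coordinate. This is also the precision at which rejection sampling from log-concave densities has to be run.

\subsection{Rejection sampling}

Von Neumann's method \cite{von,dev} starts from a proposal distribution $\mu$ on $\R^n$ and a function $f:\R^n\to[0,1]$. Each trial draws $\bfX$ from $\mu$ and accepts it with probability $f(\bfX)$. The first accepted point has distribution proportional to $f\,d\mu$.

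Devroye and Gravel \cite{dg} implemented the method in the random bit model of Knuth and Yao \cite{ky}. They refine all coordinates at the same rate and use an oracle for the supremum and infimum of $f$ over a box. Langevin and Waese-Perlman \cite{lw} asked which order of revealing bits is best, and how its cost grows with $n$. For increasing $f$ and uniform $\mu$, they proved that the worst-case cost of a trial lies between $n+1$ and $2(n+1)^2$. Their upper bound uses the algorithm $ALT_n$, which cycles through the variables.

We answer their question for the main shape constraint in high-dimensional sampling, log-concavity, and for the larger class of quasi-concave functions. (This class neither contains nor is contained in the class of increasing functions.) The best earlier bound we know of is $n\log_2 n+O(n)$. It follows from the fact that a convex set crosses an $O(n/r)$ fraction of the cells of an $r\times\dots\times r$ grid; see Harms and Yoshida \cite{hy}, and also the entropy bounds for dyadic decompositions of Li and El Gamal \cite{le}. We know of no earlier superlinear lower bound for this class.

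Our exponents have relatives in convex geometry. Ball \cite{ball} proved that convex sets have Gaussian surface area $O(n^{1/4})$, and Nazarov \cite{naz} showed with a random polytope that this is sharp. Building on a similar construction of Kane \cite{kane}, Black, Blais and Harms \cite{bbh} found that the largest influence of a convex subset of $\{0,\pm1\}^n$ is $n^{3/4}$, up to a logarithmic factor. Our hard set is a variant of Nazarov's polytope.

These results do not determine the number of bits. For the upper bound, the maximal surface area under a log-concave product measure can be of order $n$, as it is for the cube \cite{bght}. For the lower bound, a large surface area does not prevent an algorithm from reading a few well-chosen coordinates deeply and ignoring the others.

\subsection{The setup}

Let $\mu=\mu_1\otimes\dots\otimes\mu_n$, where $\mu_i$ has a log-concave density $g_i$ and distribution function $G_i$. Let $U_1,\dots,U_{n+1}$ be independent and uniform on $(0,1)$. Put $X_i=G_i^{-1}(U_i)$ and $\bfX=(X_1,\dots,X_n)$.

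Denote by $\calQ_n$ the set of \emph{quasi-concave} functions $f:\R^n\to[0,1]$, meaning that $K_y=\{f>y\}$ is convex for every $y$. It contains all log-concave functions bounded by $1$, and in particular the indicators of convex sets. A trial is accepted when $U_{n+1}<f(\bfX)$.

As in \cite{lw}, an algorithm $A$ knows $f$, and at each step it reveals the next bit of a variable $U_i$ of its choice. The \emph{feasible set} consists of the inputs consistent with the bits seen so far. We also let $A$ toss fair coins, each counted as a revealed bit. This is only a convenience, since for a given $f$ the tosses can be fixed in advance. We write $|A(f)|$ for the number of bits used. The algorithm is \emph{exact} if, for every $f\in\calQ_n$, it almost surely halts with the correct decision.

\subsection{The problem and our results}

The quantity we study is
\[
\calC(\mu)=\inf_{A\text{ exact}}\ \sup_{f\in\calQ_n}\E|A(f)|.
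\]
Theorem \ref{ub:exact} in Section \ref{ub} and Theorem \ref{lb:exact} in Section \ref{lb} give our main result,
\begin{equation}\label{eq:main}
\calC(\mu)=\tfrac34\,n\log_2 n+O(n),
\end{equation}
where the implied constant does not depend on $\mu$. The algorithm that attains \eqref{eq:main} needs no oracle for the infimum of $f$ over a box. It uses polynomially many evaluations of $f$ instead.

For comparison, let $\calC_\delta(\mu)$ be the least $m$ such that some algorithm, for every $f\in\calQ_n$, uses at most $m$ bits and errs with probability at most $\delta$. Theorems \ref{ub:error} and \ref{lb:error} show that there is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$,
\[
\calC_\delta(\mu)=\tfrac14\,n\log_2 n+O\big(n\log(1/\delta)\big).
\]

Both lower bounds allow arbitrary yes/no questions about one variable at a time. The two formulas therefore also give the number of bits that $n$ parties, each holding one $X_i$, must broadcast to decide whether $\bfX$ lies in a given convex set.

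\subsection{Preliminary results}

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\bfZ$ for a standard Gaussian vector and $\sigma$ for a vector of independent uniform signs. Besides the Berry--Esseen theorem for independent summands, we use four standard facts.

First, if $X$ has a log-concave density $g$, mean $0$ and variance $1$, then \cite{lv}
\begin{equation}\label{eq:lc}
g\le1,\qquad \PR(|X|>t)\le e^{1-t}.
\end{equation}

Second, if $F:\R^n\to\R$ is convex and $L$-Lipschitz, then for $s>0$ \cite[Theorems 5.6 and 6.10]{blm}
\begin{align}
\PR\big(F(\bfZ)\le\E F(\bfZ)-s\big)&\le e^{-s^2/(2L^2)},\label{eq:gauss}\\
\PR\big(F(\sigma)\ge\E F(\sigma)+s\big)&\le e^{-s^2/(8L^2)}.\label{eq:signs}
\end{align}

Third, if $U$ is uniform on a box with sides $\lambda_1,\dots,\lambda_n$ and $F$ is Lipschitz, then
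\begin{equation}\label{eq:cheeger}
\E|F(U)-\E F(U)|\le\tfrac12\,\E\big|(\lambda_i\partial_iF(U))_{i\le n}\big|.
\end{equation}
This is Pisier's inequality $\E|F(\bfZ)-\E F(\bfZ)|\le\sqrt{\pi/2}\,\E|\nabla F(\bfZ)|$ from \cite{pis}, transported to the box by the Gaussian distribution function.

Fourth, let $\zeta_1,\dots,\zeta_n$ be bounded i.i.d.\ vectors, let $\alpha$ range over a compact set, and let $\psi:\R\to\R$ be $L$-Lipschitz. Symmetrization and contraction \cite{lt} give
\begin{multline}\label{eq:contr}
\E\sup_\alpha\sum_i\big[\psi(\langle\alpha,\zeta_i\rangle)-\E\psi(\langle\alpha,\zeta_i\rangle)\big]\\
\le2L\,\E\sup_\alpha\Big\langle\alpha,\sum_i\sigma_i\zeta_i\Big\rangle.
\end{multline}

\section{An upper bound for $\calC(\mu)$}\label{ub}

Our algorithm $FLT_n$ reads the $U_i$ as floating-point numbers, so that values near $0$ or $1$ receive extra bits. In an \emph{initial phase}, it does the following for each $i\le n$.
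\begin{enumerate}
\item Toss a coin until it shows $1$. Let $T_i$ be the number of tosses.
\item Reveal bits of $U_i$ until both a $0$ and a $1$ have appeared, and then reveal $T_i$ more.
\item Toss one more coin to get a sign $\sigma_i$.
\end{enumerate}
This phase uses $8n$ bits on average. Afterwards, in round $k=1,2,\dots$, the algorithm reveals one more bit of each of $U_1,\dots,U_{n+1}$ and runs a halting test.

The test relies on a small set $\calV\subset\{\pm1\}^n$, obtained by a block construction in the spirit of Kochol \cite{koc}. Split the coordinates into $q=\lceil\log_2n\rceil$ blocks of size at most $\lceil n/q\rceil$. Take a list of $O(n^2)$ sign vectors such that a uniform member $v$ of the list has unbiased, $4$-wise independent coordinates \cite{abi}. Let $\calV$ consist of all vectors obtained from the list by negating some of the blocks. Then $|\calV|=O(n^3)$.

For $\nu\in\R^n$ and a block $B$, the sum $\langle v_B,\nu_B\rangle$ has second moment $|\nu_B|^2$ and fourth moment at most $3|\nu_B|^4$. By H\"older's inequality, its mean absolute value is at least $|\nu_B|/\sqrt3$. Hence, with $R=\sqrt{3\lceil n/q\rceil}$,
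\[
\max_{v\in\calV}\langle v,\nu\rangle\ge\sum_B\frac{|\nu_B|}{\sqrt3}\ge\frac{\|\nu\|_1}{R}.
\]
So the convex hull of $R\calV$ contains $[-1,1]^n$.

After round $k$, let $[a,b)$ be the feasible interval of $U_{n+1}$. Let $Q$ be the closed feasible box of $\bfX$, with center $x^*$ and half-sides $w_i$. The convex hull of the \emph{test points}
\[
z_v=x^*+R\,(\sigma_iv_iw_i)_{i\le n},\qquad v\in\calV,
\]
contains $Q$. The algorithm rejects if $\sup_Qf\le a$, accepts if $f(z_v)>b$ for all $v\in\calV$, and otherwise continues. Both decisions are correct, the second because $K_b$ is convex. A round takes one maximization of a quasi-concave function over a box and $O(n^3)$ evaluations.

To analyze $FLT_n$, we first show that a density with a small Laplacian puts little mass near any convex boundary. For a convex set $K\ne\emptyset,\R^n$, let
\[
d(y)=\dist(y,K)-\dist(y,K^c)
\]
be its signed distance function. It is convex and $1$-Lipschitz, and $|\nabla d|=1$ almost everywhere. Put $d_t(y)=\E\,d(y+t\bfZ)$. By Jensen's inequality, $d_t\ge d$.

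\begin{pro}\label{ub:thin}
Let $\bfY$ have a smooth, compactly supported density $\rho$ with $\int|\Delta\rho|\le\Gamma^2$. For every $K$ as above, $u\in\R$ and $s,t>0$,
\begin{equation}\label{eq:shell}
\PR\big(u\le d(\bfY)\le u+s\big)\le2s\Gamma
\end{equation}
and
\begin{multline}\label{eq:noise}
\PR\big(d(\bfY)\le0,\ d_t(\bfY)\ge-s\big)\\
\le4s\Gamma+t^2\Gamma^2+e^{-s^2/(2t^2)}.
\end{multline}
Moreover, $\E|\nabla\phi(\bfY)|\le2\Gamma$ for every Lipschitz $\phi\in\calQ_n$.
\end{pro}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth and nondecreasing. A mollification $\tilde d$ of $d$ is convex, so $\Delta(\chi\circ\tilde d)\ge\chi''(\tilde d)|\nabla\tilde d|^2$. Integrating by parts,
\[
\int\chi''(\tilde d)|\nabla\tilde d|^2\rho\le\int\big(\chi(\tilde d)-\tfrac12\big)\Delta\rho\le\frac{\Gamma^2}2.
\]
Removing the mollification by dominated convergence gives $\E\chi''(d(\bfY))\le\Gamma^2/2$.

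For \eqref{eq:shell} we may assume $s\le1/\Gamma$. Take $\chi(-\infty)=0$ and let $\chi'$ be the tent function that rises from $0$ at $u$ to $\Gamma$ at $u+s$, and returns to $0$ at $u+s+1/\Gamma$. Its integral is at most $1$. We have $\chi''=\Gamma/s$ on $(u,u+s)$ and $\chi''\ge-\Gamma^2$ elsewhere. Mollifying $\chi$ and using Fatou's lemma, we get
\[
\frac\Gamma s\,\PR\big(u<d(\bfY)<u+s\big)-\Gamma^2\le\frac{\Gamma^2}2.
\]
Thus $d(\bfY)$ has no atoms, and \eqref{eq:shell} follows.

Since $d_t\ge d$, the left side of \eqref{eq:noise} equals $\PR(d_t(\bfY)\ge-s)-\PR(d(\bfY)>0)$. By \eqref{eq:gauss}, the first term is at most
\[
\PR\big(d(\bfY+t\bfZ)\ge-2s\big)+e^{-s^2/(2t^2)},
\]
with $\bfZ$ independent of $\bfY$. By the heat equation, the densities of $\bfY+t\bfZ$ and $\bfY$ differ by at most $\frac{t^2}2\int|\Delta\rho|$ in $L^1$. We replace $\bfY+t\bfZ$ by $\bfY$ and apply \eqref{eq:shell} to $[-2s,0]$, which proves \eqref{eq:noise}.

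Finally, taking $u=0$ and $s\to0$ in \eqref{eq:shell} shows that $\int_{\partial K}\rho\le2\Gamma$ for every open convex $K$. The last claim follows from the coarea formula applied to the sets $\{\phi>y\}$, $0<y<1$.
\end{proof}

Proposition \ref{ub:thin} cannot be applied to $\mu$, whose density may jump. We therefore write $\mu$ as a mixture of smooth densities. The purpose of the initial phase is to make the feasible box small on the scale of the component that $\bfX$ comes from. The algorithm never needs to know this component.

\begin{pro}\label{ub:mix}
On an extension of the probability space, there is a random variable $J$, which determines numbers $\ell_1,\dots,\ell_n>0$, with the following properties.
\begin{enumerate}
\item The pair $(U_{n+1},\sigma)$ is independent of $(J,\bfX,T_1,\dots,T_n)$.
\item Given $J$, the vector $\bfY=(X_i/\ell_i)_{i\le n}$ satisfies the hypothesis of Proposition \ref{ub:thin} with $\Gamma=Cn^{1/4}$.
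\item After round $k$, let $\lambda_i$ be the length of the feasible interval of $U_i$. Throughout this interval, $\lambda_i(G_i^{-1})'\le C2^{-k}\ell_i$. In particular, the $i$th side of $Q$ is at most $C2^{-k}\ell_i$.
\end{enumerate}
\end{pro}

\begin{proof}
We treat the coordinates independently and drop the index $i$. Put $m(u)=\min(u,1-u)$ and $I=g\circ G^{-1}$, so that $(G^{-1})'=1/I$. The function $I$ is positive on $(0,1)$. It is concave, because $I'=(\ln g)'\circ G^{-1}$ is nonincreasing. It follows that for $0\le s<1$ and $|u-U|\le s\,m(U)$,
\begin{equation}\label{eq:profile}
(1-s)I(U)\le I(u)\le(1+s)I(U).
\end{equation}

Extend the $T$ coin tosses, by unseen fair bits, to the binary expansion of a uniform variable $V$. Then $V\ge2^{-T}$. Put $H=(1-V)g(X)$. The pair $(X,H)$ is uniform under the graph of $g$. So, given $H$, the variable $X$ is uniform on the bounded interval $\{g>H\}$. Call its endpoints $x_-<x_+$.

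If $|u-U|<Vm(U)$, then \eqref{eq:profile} gives $H<I(u)\le2I(U)$. Therefore
\[
\dist(X,\{x_-,x_+\})\ge\frac{Vm(U)}{2I(U)}.
\]
As soon as both digits have appeared, the feasible interval of $U$ has length at most $m(U)$. So after round $k$ its length is $\lambda\le2^{-k}Vm(U)$. By \eqref{eq:profile}, $I\ge I(U)/2$ on this interval, and there
\begin{equation}\label{eq:width}
\lambda/I\le4\cdot2^{-k}\dist(X,\{x_-,x_+\}).
\end{equation}

Next we cut the uniform distribution into smooth pieces. Fix a smooth $\eta\ge0$, supported on $[-1,1]$, with $\sum_{j\in\mathbb Z}\eta(t-j)^4=1$ for all $t$. The functions
\[
\chi_j(z)=\eta\Big(\log_2\frac z{1-z}-j\Big)^4
\]
sum to $1$ on $(0,1)$. On the support of $\chi_j$ we have $m(z)\asymp2^{-|j|}$. A change of variables and two differentiations give
\[
\int\chi_j\asymp2^{-|j|},\qquad|\chi_j''|\le C4^{|j|}\sqrt{\chi_j}.
\]
Let $z=(X-x_-)/(x_+-x_-)$. Draw a label $j$ with probability $\chi_j(z)$, and set $\ell=2^{-|j|}(x_+-x_-)$. Let $J$ be the list of the pairs $(H,j)$ for all $n$ coordinates. Property 1 holds by construction, and \eqref{eq:width} gives property 3.

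Given $(H,j)$, the density $p$ of $X/\ell$ is $2^{-|j|}\chi_j(z)/\int\chi_j$, where $z$ is an affine function of $X/\ell$ with slope $2^{-|j|}$. So $p$ is smooth and compactly supported, and $|p''|\le C\sqrt p$. Its support lies in an interval of length $C$. Thus $\int p''=0$ and $\int_{p>0}(p'')^2/p\le C$. For $\rho=p_1\otimes\dots\otimes p_n$ we obtain, conditionally on $J$,
\[
\int|\Delta\rho|=\E\Big|\sum_i\frac{p_i''(Y_i)}{p_i(Y_i)}\Big|\le C\sqrt n,
\]
because the summands are independent, centered and of bounded variance.
\end{proof}

\begin{thm}\label{ub:exact}
For every $f\in\calQ_n$, the probability that $FLT_n$ has not halted after round $k$ is at most $C(2^{-k}n^{3/4})^{1/2}$. In particular,
\[
\calC(\mu)\le\sup_{f\in\calQ_n}\E|FLT_n(f)|\le\tfrac34\,n\log_2n+Cn.
\]
\end{thm}

\begin{proof}
We may assume that $\varepsilon=2^{-k}n^{3/4}\le1$. If the test of round $k$ is inconclusive, then one of the following events occurs:
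\begin{enumerate}
\item $a<f(\bfX)\le b$;
\item $\bfX\notin K_a$, but $Q$ meets $K_a$;
\item $\bfX\in K_b$, but some test point is outside $K_b$.
\end{enumerate}
The first has probability at most $2^{-k}$.

For the other two, condition on $J$ and $U_{n+1}$, and divide the $i$th coordinate of every point by $\ell_i$. The sets $K_a$ and $K_b$ are now fixed and still convex. An event is impossible if its set is $\emptyset$ or $\R^n$, so we ignore these cases. By Proposition \ref{ub:mix}, all sides of $Q$ are at most $r=C2^{-k}$.

In the second event, the signed distance from $\bfY$ to $K_a$ lies in $[0,r\sqrt n]$. By \eqref{eq:shell}, this has probability at most $2r\sqrt n\,\Gamma\le C\varepsilon$.

For the third event, let $d$ be the signed distance to $K_b$, put $t=Rr$, and define
\[
F_v(\sigma)=d\big(\bfY+R(\sigma_iv_iw_i)_{i\le n}\big).
\]
Given $\bfY$ and $Q$, this is a convex, $(t/2)$-Lipschitz function of $\sigma$. Since $Rw_i\le t/2\le t\,\E|Z_i|$, Jensen's inequality in each coordinate gives $\E_\sigma F_v\le d_t(\bfY)$.

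Let $s\ge r\sqrt n$. If $z_v\notin K_b$, then $F_v\ge-s$. In that case, either $d_t(\bfY)\ge-2s$ or $F_v\ge\E_\sigma F_v+s$. By \eqref{eq:noise} and \eqref{eq:signs}, the third event has probability at most
\[
8s\Gamma+t^2\Gamma^2+(|\calV|+1)e^{-s^2/(2t^2)}.
\]
Here $r\sqrt n\le C\varepsilon n^{-1/4}$ and $t\le C\varepsilon n^{-1/4}/\sqrt{\ln n}$. Take $s$ to be a large constant multiple of $\sqrt\varepsilon\,n^{-1/4}$, so that $s\ge r\sqrt n$ and $s^2/(2t^2)\ge(4/\varepsilon)\ln n$. The last term is then at most $Cn^{3-4/\varepsilon}\le C\varepsilon$, and the whole expression is at most $C\sqrt\varepsilon$.

Summing the tail bound over $k$ shows that the expected number of rounds is at most $\frac34\log_2n+C$. Each round uses $n+1$ bits.
\end{proof}

The same order of revealing bits can be stopped much earlier if errors are allowed.

\begin{thm}\label{ub:error}
For $0<\delta\le1/2$,
\[
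\calC_\delta(\mu)\le\tfrac14\,n\log_2n+Cn\log_2(1/\delta).
\]
\end{thm}

\begin{proof}
Run $k$ rounds without testing. Let $p$ be the probability that $\bfX\in K_a$ given everything revealed, and accept if $p\ge1/2$. The error probability is at most $2^{-k}+\E\min(p,1-p)$.

Condition on $U_{n+1}$ and assume $K_a\ne\emptyset$. For $s>0$, the function $\phi=\max(0,1-\dist(\cdot,K_a)/s)$ is Lipschitz and quasi-concave. Let $\bar\phi$ be the mean of $\phi(\bfX)$ given everything revealed. Apply \eqref{eq:cheeger} on the feasible box of $(U_1,\dots,U_n)$, and then use Propositions \ref{ub:mix} and \ref{ub:thin}:
\begin{align*}
\E|\phi(\bfX)-\bar\phi|&\le C2^{-k}\,\E\big|(\ell_i\partial_i\phi(\bfX))_{i\le n}\big|\\
&\le C2^{-k}n^{1/4}.
\end{align*}
As $s\to0$, the left side tends to $\E[2p(1-p)]\ge\E\min(p,1-p)$. So some $k\le\log_2(n^{1/4}/\delta)+C$ makes the error at most $\delta/2$.

The cost of the initial phase is a sum of $n$ i.i.d.\ variables with exponential tails. By Chernoff's bound, it exceeds $C(n+\ln(1/\delta))$ with probability at most $\delta/2$. In that case we stop and answer arbitrarily.
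\end{proof}

The initial phase cannot be dropped. Let $\mu$ be uniform on $[0,1]^n$ and let $f$ be the indicator of $[1/n,1]^n$. When $2^k<n$, the algorithm $ALT_n$ cannot reject within $k$ rounds. It can accept only if $U_i\ge2^{-k}$ for all $i\le n$, which has probability at most $\exp(-n2^{-k})$. So $\E|ALT_n(f)|\ge n\log_2n-Cn$, and alternating loses a factor of $4/3$.

\section{A lower bound for $\calC(\mu)$}\label{lb}

In this section, an algorithm may ask any measurable yes/no question about a single variable, at a cost of one bit. The hard function is the indicator of a polytope $K$, and $n$ is larger than a suitable absolute constant.

After an affine change of each coordinate, $X_i$ has mean $0$ and variance $1$. Put $L=\ln^2n$. By \eqref{eq:lc}, the event $\max_i|X_i|\le L$ has probability $1-o(n^{-2})$. It is enough to prove the lower bounds conditionally on this event, so from now on $\mu$ denotes the conditioned law. The $X_i$ are still independent. Their densities are at most $2$, and
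\[
|X_i|\le L,\qquad\E X_i^2\ge\tfrac12,\qquad\E X_i^6\le C.
\]

Let $\theta=n^{-1/4}$. Given vectors $\xi_1,\dots,\xi_N\in\R^n$ and a number $h$, define
\begin{gather*}
y_j(x)=\theta\langle\xi_j,x\rangle-h,\\
M(x)=\max_jy_j(x),\qquad\Phi(x)=\sum_je^{2y_j(x)},\\
W(x)=\max\big(1,\,-M(x),\,\tfrac12\ln\Phi(x)\big).
\end{gather*}
Note that $|M|\le W$ and $\Phi\le e^{2W}$. Our polytope will be a sublevel set of $M$. Informally, a bounded value of $W(x)$ means that $x$ is close to one of its defining hyperplanes, but not to many.

We must also rule out that a combination of a few constraints has many tiny coefficients, since an algorithm could then reject without reading those coordinates. To measure this, put
\[
\psi(t)=\min\big(\ln n,\ |t|^{-1/2}\big).
\]
For $\alpha\in\R^N$ write $v(\alpha)=\sum_j\alpha_j\xi_j$, and let
\[
\Psi=\sup\Big\{\frac1n\sum_{i=1}^n\psi(v_i(\alpha)):|\alpha|=1,\ \|\alpha\|_1\le n^{1/8}\Big\}.
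\]

\begin{pro}\label{lb:poly}
There is an absolute constant $C_0\ge1$, and a choice of $N$, $h$ and vectors with $1\le|\xi_{ji}|\le2$ for all $j,i$, such that
\[
\E\min(W(\bfX),\ln n)\le C_0\quad\text{and}\quad\Psi\le C_0.
\]
\end{pro}

\begin{proof}
Choose the $\xi_{ji}$ independently and uniformly in $[-2,-1]\cup[1,2]$. It suffices to show that both quantities have bounded mean over this choice.

Let $\kappa(t)=\ln\E e^{t\xi_{11}}$. Then $0\le\kappa(t)\le t\kappa'(t)\le4t^2$, and $\kappa''\asymp1$ on $[-1,1]$. Put
\[
\Lambda(x)=\sum_i\kappa(\theta x_i),\qquad\Lambda_1(x)=\sum_i\theta x_i\kappa'(\theta x_i).
\]
Both $\Lambda(\bfX)$ and $\Lambda_1(\bfX)$ have variance at most $Cn\theta^4=C$. We set $D(x)=\Lambda(x)-\E\Lambda(\bfX)$ and
\[
h=\E\Lambda_1(\bfX),\qquad N=\big\lceil n^{1/4}e^{h-\E\Lambda(\bfX)}\big\rceil.
\]
Then $\ln N\le C\sqrt n$.

By Chebyshev's inequality, with probability $1-O(n^{-1/4})$ the point $x=\bfX$ satisfies
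\begin{gather*}
\sum_ix_i^2\ge n/4,\qquad\sum_i|x_i|^3\le Cn,\\
|D(x)|\le n^{1/8},\qquad|\Lambda_1(x)-h|\le n^{1/8}.
\end{gather*}
Fix such an $x$, and tilt the law of $\xi_1$ by the density $e^{y_1+h-\Lambda(x)}$. Under the tilted law $\tilde\PR$, the entries of $\xi_1$ remain independent. The variable $y_1$ has mean $\Lambda_1(x)-h$ and variance $\sum_i\theta^2x_i^2\kappa''(\theta x_i)\asymp\sqrt n$. The centered third absolute moments of its summands add up to at most $Cn^{1/4}$, so the Berry--Esseen error is $O(n^{-1/2})$.

Hence $\tilde\PR(u\le y_1<u+1)$ is at most $Cn^{-1/4}$ for all $u$, and at least $cn^{-1/4}$ for $|u|\le2n^{1/8}$. Undoing the tilt gives
\[
ce^{D-u}\le N\,\PR(u\le y_1<u+1)\le Ce^{D-u},
\]
where the upper bound holds for all $u$ and the lower bound holds for $|u|\le2n^{1/8}$.

Let $0\le s\le n^{1/8}$. The $y_j$ are independent, so the lower bound gives $\PR(M<D-s)\le\exp(-ce^s)$. Summing the upper bound over unit intervals gives $\PR(M\ge D+s)\le Ce^{-s}$ and
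\[
\E\sum_je^{2y_j}\mathbf 1_{y_j<D+s}\le Ce^{2D+s}.
\]
By Markov's inequality, $\PR(\Phi>e^{2(D+s)})\le Ce^{-s}$.

Now average over $x$, take $s=t/2$, and use $\PR(|D(\bfX)|>t/2)\le Ct^{-2}$. We get $\PR(W>t)\le Ct^{-2}$ for $1\le t\le n^{1/8}$. Thus $\min(W,\ln n)$ has bounded mean.

We turn to $\Psi$. Each entry $\xi_{ji}$ is the sum of a uniform variable on $[-\frac12,\frac12]$ and an independent term $\pm\frac32$. So for fixed $|\alpha|=1$, the variable $v_i(\alpha)$ has an independent summand that is log-concave with variance $1/12$. By \eqref{eq:lc}, its density is at most $\sqrt{12}$, and therefore $\E\psi(v_i(\alpha))\le C$.

The function $\psi$ is $(\frac12\ln^3n)$-Lipschitz. Apply \eqref{eq:contr} to the vectors $\zeta_i=(\xi_{ji})_{j\le N}$, followed by Hoeffding's bound for a maximum of $N$ sums:
\begin{align*}
\E\Psi&\le C+n^{1/8}\ln^3n\cdot\E\max_j\Big|\frac1n\sum_i\sigma_i\xi_{ji}\Big|\\
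&\le C+Cn^{1/8}\ln^3n\,\sqrt{\frac{\ln(2N)}n}\le C.\qedhere
\end{align*}
\end{proof}

Fix these vectors, put $\tau=20C_0$, and let
\[
K=\{x:M(x)\le\tau\}.
\]
Markov's inequality gives
\begin{equation}\label{eq:tau}
\PR(W(\bfX)>\tau)\le1/20.
\end{equation}
In particular, rejection sampling with $f=\mathbf 1_K$ accepts more than $90\%$ of its trials. The costs below are therefore not caused by a poor proposal.

For this $f$ the correct decision does not depend on $U_{n+1}$. By averaging, we may fix $U_{n+1}$ and the coin tosses. An algorithm is then a binary tree, and the feasible set at each leaf is a product $S=S_1\times\dots\times S_n$ of measurable sets. We discard leaves of measure zero. Given the leaf, the $X_i$ are independent.

\begin{thm}\label{lb:exact}
Every exact algorithm $A$ satisfies
\[
\E|A(\mathbf 1_K)|\ge\tfrac34\,n\log_2n-Cn.
\]
In particular, \eqref{eq:main} holds.
\end{thm}

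\begin{proof}
Let $S$ be the leaf that contains $x=\bfX$, and put
\[
r_i=\tfrac12\min\big\{\mu_i(S_i\cap(-\infty,x_i)),\ \mu_i(S_i\cap(x_i,\infty))\big\}.
\]
Given $S$, the ratio $r_i/\mu_i(S_i)$ is uniform on $(0,1/4)$. The expected depth of a leaf is at least the entropy $\E\log_2(1/\mu(S))$. Hence
\begin{equation}\label{eq:entropy}
\E|A(\mathbf 1_K)|\ge\E\sum_i\log_2\frac1{r_i}-n\log_2(4e).
\end{equation}
We will show that, almost surely,
\begin{equation}\label{eq:point}
\frac1n\sum_i\ln\frac1{r_i}\ge\frac34\ln n-C\min(W(x),\ln n).
\end{equation}
Together with \eqref{eq:entropy} and Proposition \ref{lb:poly}, this proves the theorem. The left side of \eqref{eq:point} is nonnegative, so we may assume that $W=W(x)\le\frac1{100}\ln n$.

Let $\bar S_i\subset[-L,L]$ be the closed support of $\mu_i$ restricted to $S_i$, and let $\bar S=\prod_i\bar S_i$. Almost surely $x\in\bar S$. Since the densities are at most $2$,
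\[
\min\bar S_i\le x_i-r_i,\qquad\max\bar S_i\ge x_i+r_i.
\]
By exactness and continuity, $M\le\tau$ on $\bar S$ if the leaf accepts, and $M\ge\tau$ on $\bar S$ if it rejects.

Put $\tilde r_i=\min(r_i,n^{-23/32})$ and $B=(\tau+1)e^W$. We claim that some $\alpha\in\R^N$ satisfies
\begin{equation}\label{eq:cert}
|\alpha|=1,\quad\|\alpha\|_1\le B,\quad\theta\sum_i\tilde r_i|v_i(\alpha)|\le B.
\end{equation}
Let $P$ be the box with center $x$ and half-sides $\tilde r_i$. It lies in the convex hull of $\bar S$.

\emph{Accepting leaves.} By convexity, $M\le\tau$ on $P$. If $y_j(x)=M(x)$, this gives $\theta\sum_i\tilde r_i|\xi_{ji}|\le\tau+W\le B$. So the $j$th unit vector satisfies \eqref{eq:cert}.

\emph{Rejecting leaves.} We first show that $M\ge0$ on $P$. Suppose that $z\in P$ and $M(z)<0$. Round $z$ to a random point $z'\in\bar S$ with independent coordinates and mean $z$, where $z_i'$ equals either $x_i$ or the extreme point of $\bar S_i$ on the side of $z_i$. Then
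\[
\operatorname{Var}z_i'\le\E(z_i'-x_i)^2\le2L\tilde r_i.
\]
Let $\beta=n^{1/16}$. For each $j$, the variable $\beta(y_j(z')-y_j(z))$ is a sum of independent centered terms. They are bounded by $4L\beta\theta\le1$, and their total variance is at most $8Ln^{-3/32}\le\ln2$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and then $y_j(z)<0$, we get
\[
\E e^{\beta y_j(z')}\le2e^{\beta y_j(z)}\le2e^{2y_j(z)}.
\]
Also $y_j(z)\le y_j(x)+2n^{1/32}$. Since $M(z')\ge\tau$ always, summing over $j$ yields
\[
e^{\beta\tau}\le2\exp\big(4n^{1/32}+2W\big),
\]
which is false for large $n$. So $M\ge0$ on $P$.

By the minimax theorem, some convex combination of the $y_j$ is nonnegative on all of $P$. Rescale its coefficients to a vector $\alpha\ge0$ with $|\alpha|=1$. Minimizing over $P$ gives $\theta\sum_i\tilde r_i|v_i(\alpha)|\le\sum_j\alpha_jy_j(x)$. By $1+y\le e^y$ and the Cauchy--Schwarz inequality,
\[
\theta\sum_i\tilde r_i|v_i(\alpha)|+\|\alpha\|_1\le\sum_j\alpha_je^{y_j(x)}\le\sqrt{\Phi(x)}\le B.
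\]
This proves \eqref{eq:cert} in both cases.

It remains to deduce \eqref{eq:point}. Write $v_i=v_i(\alpha)$ and $s=Bn^{-3/4}$, and note that $B\le Cn^{1/100}$. For every $i$,
\begin{equation}\label{eq:coord}
\ln(r_i/s)\le\tilde r_i|v_i|/s+\psi(v_i).
\end{equation}
Indeed, the left side is at most $\ln n$, which settles the case $|v_i|\le\ln^{-2}n$. If $|v_i|>\ln^{-2}n$ and $\tilde r_i<r_i$, then the first term on the right is at least $n^{1/32}/(B\ln^2n)\ge\ln n$. In the remaining case, write
\[
\ln(r_i/s)=\ln(r_i|v_i|/s)+\ln(1/|v_i|)
\]
and use $\ln t\le t$ for the first term and $\ln t\le\sqrt t$ for the second.

Now average \eqref{eq:coord} over $i$. By \eqref{eq:cert}, the first term on the right averages to at most $1$. Since $\|\alpha\|_1\le n^{1/8}$, the second averages to at most $\Psi\le C_0$. Thus $\frac1n\sum_i\ln r_i\le\ln s+1+C_0$, which gives \eqref{eq:point} because $W\ge1$.
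\end{proof}

The same polytope shows that Theorem \ref{ub:error} is tight.

\begin{thm}\label{lb:error}
There is an absolute constant $\delta_0>0$ such that, for large $n$, every algorithm that asks at most $m=\frac14n\log_2n-4n$ questions errs on $\mathbf 1_K$ with probability greater than $\delta_0$.
\end{thm}

\begin{proof}
There are at most $2^m$ leaves. Call a leaf \emph{large} if $\mu(S)\ge2^{-m}/20$. The other leaves have total measure at most $1/20$. For a large leaf, the inequality of arithmetic and geometric means gives
\[
\sum_i\mu_i(S_i)^2\ge n\,\mu(S)^{2/n}\ge64\sqrt n.
\]

We now give the algorithm more information. Pair up the points of $S_i$ whose conditional quantiles differ by $1/2$, and reveal the pair that contains $X_i$. Then $X_i$ is the midpoint of this pair plus $\sigma_iw_i$, where the $\sigma_i$ are independent uniform signs and $\mu_i(S_i)/8\le w_i\le L$. For a large leaf, choose the least $k$ with $\sum_{i\le k}w_i^2\ge\sqrt n$. This sum is at most $2\sqrt n$. Reveal also the signs $\sigma_i$ with $i>k$.

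Let $\calG$ denote all the information revealed, and put $z=\E[\bfX\mid\calG]$. For a large leaf, given $\calG$,
\[
y_j(\bfX)=y_j(z)+\zeta_j,\qquad\zeta_j=\theta\sum_{i\le k}\xi_{ji}w_i\sigma_i.
\]
Each $\zeta_j$ has variance between $1$ and $8$, and its terms are at most $2\theta L=o(1)$ in absolute value.

By \eqref{eq:tau}, with probability at least $17/20$ the leaf is large and $\PR(W(\bfX)\le\tau\mid\calG)>1/2$. Condition on such an outcome. The law of $\bfX$ is symmetric about $z$, so two points with midpoint $z$ both satisfy $W\le\tau$. By convexity, $\Phi(z)\le e^{2\tau}$. Using $\E e^{3\zeta_j}\le e^{36}$, we find
\[
\tfrac12e^{-3\tau}\le\E\Big[\sum_je^{3y_j(\bfX)}\,\Big|\,\calG\Big]\le e^{36}e^{M(z)}\Phi(z).
\]
So $y_j(z)\ge-5\tau-37$ for some $j$. By the Berry--Esseen theorem,
\[
\PR(\bfX\notin K\mid\calG)\ge\PR(\zeta_j>6\tau+37\mid\calG)\ge c.
\]
On the other hand, $\PR(\bfX\in K\mid\calG)>1/2$. The answer of the algorithm is determined by $\calG$, so it is wrong with conditional probability at least $\min(c,1/2)$. The theorem follows.
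\end{proof}

\section{Conclusion}

For every product of log-concave proposals, an exact accept/reject decision for a quasi-concave function costs $\frac34\log_2n+O(1)$ bits per coordinate in the worst case. A decision with a small fixed error costs $\frac14\log_2n+O(1)$. Reading the coordinates in floating point attains both bounds, and a single polytope witnesses both.

We have not determined the linear term in \eqref{eq:main}, and we do not know whether Theorem \ref{lb:error} holds, with a larger linear term, for every error probability below $1/2$. We also leave open whether the upper bound $\frac34n\log_2n+O(n)$ holds for all product proposals, with no assumption on the marginals.

\end{document}
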